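# A Deterministic 2-Approximation for Learning-Augmented Group Fair $k$-Center with $(1+\epsilon)k$ Centers

Claude

*Autonomous unpublished manuscript*

## A Related Work

Ergun *et al.* [2] and Nguyen *et al.* [3] studied $k$-means and $k$-median when an auxiliary clustering with label error rate $\gamma$ is supplied. The work closest to ours is [1], which brought this model to the group fair $k$-center (GFkC) problem. Its algorithm LA-GROUP-FAIR samples one center from each auxiliary cluster and obtains a 2-approximation with 1 violation. The guaranteed success probability is $(1-\gamma)^k$, which is exponentially small in $k$ for every fixed $\gamma>0$. Sampling more points per cluster makes the probability constant, but uses $\Theta(k\log k)$ centers for fixed $\gamma$. We obtain the same ratio and violation deterministically, in polynomial time, with $(1+O(m\gamma^{1/4}))k$ centers, where $m$ is the number of colors.

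Fair clustering originates with Chierichetti *et al.* [4]. Without predictions, Bercea *et al.* [5] achieved ratio 3 with 1 violation for the GFkC problem. Ahmadian *et al.* [6] and Harb and Lam [7] reached ratio 3 for variants, with other additive violations. To our knowledge, 3 is still the best polynomial-time ratio with constant success probability in general metrics, even when $O(k)$ centers are allowed. The recent hardness result of Thejaswi [8] concerns a different fairness notion, which constrains the colors of the centers.

Among parameterized results, Goyal and Jaiswal [9] list $k^{O(k)}n$ center sets, one of which yields ratio 2. Combined with the rounding in [5], this gives 1 violation in time $k^{O(k)}n^{O(1)}$. Kar *et al.* [10] gave a parameterized approximation scheme with multiplicative violation in Euclidean spaces of fixed dimension.

Several of our tools are known. The starting linear program (LP) and the final rounding follow [5]. Opening an uncovered point with twice the radius is the idea of Hochbaum and Shmoys [11]. Replacing each optimal center by a nearby point underlies both [1] and [9]. Counting tight constraints at a vertex is standard in iterative rounding [12]. Effective resistances were used as importance weights by Spielman and Srivastava [13], and we apply the sparsifiers of Batson *et al.* [14].

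## B Definitions and Main Results

An instance $\mathcal I=(C,d,k,\mathcal G,H,\alpha,\beta)$ of the GFkC problem has a metric $d$ on a set $C$ of $n$ points, and a partition $\mathcal G=\{C_h\}_{h\in H}$ of $C$ into $m=|H|$ colors. Let $B(c,r)=\{v\in C: d(c,v)\le r\}$. For a vector $u$ and an index set $A$, write $u(A)=\sum_{v\in A}u_v$.

Let $\mathcal F$ consist of the $2m$ linear forms $\alpha_hu(C)-u(C_h)$ and $u(C_h)-\beta_hu(C)$ on $\mathbb R^C$. They depend only on the *color totals* $u(C_h)$. A vector $u\ge0$ is *fair* if $f(u)\ge 0$ for all $f\in\mathcal F$. Nonnegative combinations of fair vectors are fair.

A solution $(S,\phi)$ consists of $S\subseteq C$ and $\phi:C\to S$, and its cost is $\max_v d(v,\phi(v))$. It is feasible if $|S|\le k$ and the indicator vector of every cluster is fair. We assume that a feasible solution exists and denote the optimal cost by $\tau_f$.

An auxiliary clustering $(P_1,\dots,P_k)$ has label error rate $\gamma$ if some optimal solution, with centers $s_i^*$ and clusters $P_i^*$, satisfies
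$$|P_i\cap P_i^*|\ge(1-\gamma)\max(|P_i|,|P_i^*|)\qquad\forall i\in[k].$$
An empty $P_i$ forces $P_i^*$ to be empty, so we assume that every $P_i$ is nonempty.

**Definition 1.** ([5]) A *fractional fair assignment* to $S$ is a family of fair vectors $(z_s)_{s\in S}$ with $\sum_s z_s=\mathbf 1$. A solution $(S,\phi)$ has *1 violation* if, for some such family, every $s\in S$ and every $Y\in\mathcal G\cup\{C\}$,
$$\lfloor z_s(Y)\rfloor\le|\phi^{-1}(s)\cap Y|\le\lceil z_s(Y)\rceil .$$

**Theorem 1.** Given an instance of the GFkC problem, a value $\gamma\in(0,1/2)$ and an auxiliary clustering with label error rate $\gamma$, a deterministic polynomial-time algorithm finds a solution $(S,\phi)$ with cost at most $2\tau_f$, 1 violation, and
$$|S|\le\min\{1+O(m\gamma^{1/4}),\ 2+m\gamma\}\cdot k .$$

The hidden constant is absolute. Hence $(1+\epsilon)k$ centers suffice once $\gamma$ is below a threshold of order $(\epsilon/m)^4$, which depends on neither $k$ nor $n$. If $\tau_f$ is given, as in [1], one can run LA-GROUP-FAIR first and use Theorem 1 whenever it fails. This keeps the guarantee of [1] and always reaches ratio 2.

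The next theorem needs no prediction.

**Theorem 2.** Given only an instance of the GFkC problem, a solution with cost at most $2\tau_f$ and 1 violation can be found in polynomial time

1. deterministically, with at most $\min\{mk,\lceil(2+\ln m)k\rceil\}$ centers;
2. with at most $k$ centers, with probability at least $k!/k^k\ge e^{-k}$.

Repeating part 2 gives a randomized $e^kn^{O(1)}$-time algorithm, compared with the $k^{O(k)}n^{O(1)}$ time obtained from [9].

**Theorem 3.** Fix $\gamma\in(0,1/2)$, $\epsilon>0$ and an integer $L\ge1$, and let $m$ be part of the input. Unless P = NP, no polynomial-time algorithm, given an auxiliary clustering with label error rate $\gamma$, finds a solution with cost at most $(3-\epsilon)\tau_f$, 1 violation and at most $Lk$ centers. Unless NP = RP, no randomized polynomial-time algorithm does so with probability $n^{-O(1)}$.

Theorem 1 is a bicriteria result. Theorem 3 shows that, for general $m$, neither the additional centers nor their dependence on $m$ can be removed. We do not settle whether exactly $k$ centers suffice in polynomial time for fixed $m$. We also do not treat the violation-free special case EGFkC considered in [1].

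Call $S$ *$\tau$-serving* if it has a fractional fair assignment in which each $z_s$ is supported in $B(s,2\tau)$. By the following known lemma, it is enough to construct small $\tau$-serving sets with $\tau\le\tau_f$.

**Lemma 1.** ([5]; see also Lemma 3 of [1]) Given $S$ and $\tau$, one can decide in polynomial time whether $S$ is $\tau$-serving and, if so, compute a solution $(S,\phi)$ with cost at most $2\tau$ and 1 violation.

The test is an LP, and the min-cost flow rounding only uses pairs with $z_{sv}>0$. If a construction below opens a point more than once, we add the corresponding fair vectors.

## C Algorithms without Predictions

A *piece* $a$ has a location $c_a\in C$, a number $y_a\ge0$, and a fair vector $x_a$ supported in $B(c_a,\tau)$. Given a list of locations, we look for pieces satisfying
$$x_{av}\le y_a\quad\forall a,v,\qquad \sum_a x_a=\mathbf 1,\qquad \sum_a y_a\le k.\tag{LP1}$$
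A point $s$ *captures* $a$ if $d(s,c_a)\le\tau$. In that case $x_a$ is supported in $B(s,2\tau)$. In particular, a point $v$ captures every piece with $x_{av}>0$.

**Lemma 2.** Given a solution of (LP1), we can find in polynomial time a set $T$ of at most $k$ points and a set $Q$ of at most $(m-1)k$ pieces with the following property: $T\cup S'$ is $\tau$-serving whenever each piece of $Q$ is captured by a point of $S'$.

*Proof.* For $T\subseteq C$, minimize $\sum_a y_a\omega_a$ over $\omega\ge0$ and fair vectors $z_s$ supported in $B(s,2\tau)$, $s\in T$, subject to
$$\sum_{s\in T}z_s+\sum_a\omega_ax_a=\mathbf 1 .$$
For $T=\emptyset$, the choice $\omega=\mathbf 1$ has value at most $k$.

Start with $T=\emptyset$ and compute an optimal vertex. If some $v$ has $\sum_sz_{sv}=0$, add $v$ to $T$ and solve again. Moving into $z_v$ all terms $\omega_ax_a$ with $x_{av}>0$ shows that the optimum drops by at least $\sum_a\omega_ax_{av}=1$. The same move shows that $v$ was not already in $T$. Thus the process stops with $|T|\le k$.

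The final vertex has at most $n+(m-1)|T|$ positive variables. Otherwise, some nonzero perturbation of these variables would preserve the $n$ equations and keep the color totals of each nonzero $z_s$ proportional to their present values. A small step in either direction would then be feasible, which is impossible at a vertex.

Each point $v$ accounts for at least one positive variable $z_{sv}$. Hence $Q=\{a:\omega_a>0\}$ has size at most $(m-1)k$. Giving each $\omega_ax_a$ to a point that captures $a$ completes the assignment. □

*Proof of Theorem 2.* List every point of $C$ as a location. Then (LP1) is feasible for $\tau=\tau_f$.

For part 1, take the smallest distance $\tau\in\{d(u,v):u,v\in C\}$ for which it is feasible, and apply Lemma 2. Opening $T$ and the locations of $Q$ uses at most $mk$ centers. For the other bound, note that
$$\sum_{a:\,d(c_a,v)\le\tau}y_a\ge1\qquad\forall v\in C.\tag{1}$$
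By averaging, for any set of pieces some point captures at least a $1/k$ fraction of them. After $\lceil k\ln m\rceil$ greedy choices, at most $k$ pieces of $Q$ remain, and we open their locations.

For part 2, do the following for every distance $\tau$ with (LP1) feasible. Draw $k$ locations independently with probabilities proportional to $y_a$, and apply Lemma 1. Return the cheapest solution found. For $\tau=\tau_f$, the sample is $\tau$-serving if it meets every ball $B(s_i^*,\tau_f)$. By (1), each draw falls in each such ball with probability at least $1/k$.

Let $q_t(r)$ be the probability that $t$ uniform draws from $[k]$ include all of $1,\dots,r$. The difference $q_t(r-1)-q_t(r)$ is the probability that $1,\dots,r-1$ appear and $k$ does not. It is therefore nonnegative and nonincreasing in $r$.

We show by induction on $t$ that $t$ of our draws meet any $r$ given balls with probability at least $q_t(r)$. This is clear if $t=0$ or $r=0$. Otherwise, let the first draw meet $\xi$ of the balls, so that $\mathbb E\xi\ge r/k$. The probability is at least
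$$\mathbb E\,q_{t-1}(r-\xi)\ge q_{t-1}(r)+\frac rk\big(q_{t-1}(r-1)-q_{t-1}(r)\big)=q_t(r).$$
Finally, $q_k(k)=k!/k^k$. □

## D A Deterministic Learning-Augmented Algorithm

For each $i\in[k]$, let $\mathcal A_i$ contain one piece for every location $c$ with $|B(c,\tau)\cap P_i|\ge(1-\gamma)|P_i|$. Pieces of different families are regarded as distinct. Add the constraints $y(\mathcal A_i)=1$ to (LP1). For $\tau=\tau_f$, the center $s_i^*$ is a location of $\mathcal A_i$, so the optimal solution satisfies this LP. We fix a solution for the smallest feasible distance $\tau$. Then $\tau\le\tau_f$, and
$$\text{each }a\in\mathcal A_i\text{ is captured by at least a }(1-\gamma)\text{ fraction of }P_i.\tag{2}$$

The bound $(2+m\gamma)k$ follows at once. Apply Lemma 2, and use (2) to choose a point of each $P_i$ that captures all but a $\gamma$ fraction of $Q\cap\mathcal A_i$. Open these points, $T$, and the locations of the remaining pieces of $Q$. This also proves Theorem 1 when $\gamma>5^{-4}$.

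Otherwise, set $\sigma=\lfloor\gamma^{-1/4}\rfloor\ge5$ and increase $\gamma$ to $\sigma^{-4}$, which preserves (2). Put $K=mk$. It remains to find a $\tau$-serving set of size $k+O(K/\sigma)$.

Algorithm 1 first opens one center per auxiliary cluster, which leaves some pieces uncaptured. It then reweights these pieces twice. The first reweighting leaves $O(K)$ of them, because it preserves $O(K)$ color totals exactly. The second lets most totals change slightly, so that only $O(K/\sigma)$ constraints are tight. The changes are repaired by exchanging points among the first $k$ centers.

---

**Algorithm 1** LA-REWEIGHT

**Input:** An instance $\mathcal I$ of the GFkC problem and an auxiliary clustering with label error rate $\gamma=\sigma^{-4}$, where $\sigma\ge5$ is an integer

**Output:** A solution $(S,\phi)$ of $\mathcal I$

1. Compute $\tau$ and the pieces as above.
2. Choose $s_i\in P_i$ for each $i\in[k]$ by Lemma 3.
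3. Compute $T$ and a solution of (LP2) by Lemma 4.
4. Compute the forest of Lemma 5.
5. Compute an optimal vertex $\lambda$ of (LP3).
6. $S\leftarrow\{s_1,\dots,s_k\}\cup T\cup\{c_a:\lambda_a>0\}$.
7. Compute $\phi$ by Lemma 1 and **return** $(S,\phi)$.

---

**Choosing the first $k$ centers.** Let $X_i=\sum_{a\in\mathcal A_i}x_a$. We use weighted undirected graphs on the $K$ nodes $[k]\times H$. For a graph $G'$, let $G'_e$ be the weight of edge $e$, and let $G'(A)$ be the total weight of the edges leaving a node set $A$.

For $e=\{(i,h),(j,h)\}$ with $i\ne j$, and for $a\in\mathcal A_i$, define
$$G_e=\sum_{v\in C_h}X_{iv}X_{jv},\qquad G^a_e=\sum_{v\in C_h}x_{av}X_{jv}.$$
All other weights are zero. Thus $\sum_aG^a=2G$.

For $G_e>0$, let $R_e$ be the effective resistance between the ends of $e$ in $G$, with weights as conductances. For a graph $G'$ supported on the edges of $G$, put $R(G')=\sum_eG'_eR_e$.

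We use two classical facts. By Foster's theorem, $R(G)$ equals the number of nodes minus the number of components, so $R(G)\le K$. By Rayleigh monotonicity, contracting both sides of a cut gives $R_e\ge1/G(A)$ for every edge $e$ leaving $A$. Consequently, if $\mathcal B$ is a family of sets with $G(A)>0$, and each node lies in at most $p$ of them, then
$$\sum_{A\in\mathcal B}\frac{G'(A)}{G(A)}\le 2p\,R(G').\tag{3}$$

Give each piece $a\in\mathcal A_i$ the weight
$$w_a=m\,y_a+R(G^a)+\sum_{f\in\mathcal F:\,f(X_i)>0}\frac{f(x_a)}{f(X_i)} .$$
All terms are nonnegative, and $\sum_aw_a\le K+2K+2K=5K$.

**Lemma 3.** We can find points $s_i\in P_i$ such that the sets $\Lambda_i=\{a\in\mathcal A_i: s_i\text{ does not capture }a\}$ and $\Lambda=\bigcup_i\Lambda_i$ satisfy
$$y(\Lambda_i)\le2\gamma\quad\forall i\in[k],\qquad w(\Lambda)\le10\gamma K .$$

*Proof.* By (2), the average of $y(\Lambda_i)+w(\Lambda_i)/w(\mathcal A_i)$ over $s_i\in P_i$ is at most $2\gamma$. Choose a minimizer for each $i$. □

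Let $\bar X_i=\sum_{a\in\mathcal A_i\setminus\Lambda_i}x_a$. This vector is fair and supported in $B(s_i,2\tau)$. Let $t_v=\sum_i\bar X_{iv}\le1$. Call $v$ *inner* if $t_v\ge1/2$, and *outer* otherwise.

Define $\bar G$ in the same way as $G$, with $\bar X$ in place of $X$. Since
$$X_{iv}X_{jv}-\bar X_{iv}\bar X_{jv}\le(X_{iv}-\bar X_{iv})X_{jv}+X_{iv}(X_{jv}-\bar X_{jv}),$$
we have, edge by edge,
$$G\le\bar G+\sum_{a\in\Lambda}G^a.\tag{4}$$

**The first reweighting.** For $T\subseteq C$, the program (LP2) has the following variables:

- $\omega_a\ge0$ for each $a\in\Lambda$;
- $\rho_v\ge1/2$ for each inner point $v$, while $\rho_v=1$ is fixed for outer points;
- a fair vector $z_s$ supported in $B(s,2\tau)$ for each $s\in T$.

It minimizes $\sum_{a\in\Lambda}w_a\omega_a$ subject to
$$\rho_vt_v+\sum_{s\in T}z_{sv}+\sum_{a\in\Lambda}\omega_ax_{av}=1\qquad\forall v\in C,\tag{5}$$
$$\sum_{v\in C_h}\rho_v\bar X_{iv}=\bar X_i(C_h)\qquad\forall i\in[k],\ h\in H.\tag{6}$$

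**Lemma 4.** We can find in polynomial time a set $T$ with $|T|\le80k/\sigma^3\le k$, and a solution of (LP2) of value at most $10\gamma K$, such that $Q=\{a:\omega_a>0\}$ has size at most $2K$ and
$$\sum_a\omega_ax_{av}\le\frac1{8\sigma}\qquad\forall v\in C.\tag{7}$$

*Proof.* For $T=\emptyset$, the choice $\omega=\mathbf 1$, $\rho=\mathbf 1$ is feasible and has value at most $10\gamma K$.

Compute an optimal vertex. If (7) fails at $v$, add $v$ to $T$ and solve again. Since $w_a\ge my_a\ge mx_{av}$, the move in Lemma 2 lowers the optimum by more than $m/(8\sigma)$. Hence the process stops with $|T|\le80\sigma\gamma k=80k/\sigma^3$.

At the final vertex, at most $n+K+m|T|$ variables exceed their lower bounds. Otherwise they could be perturbed in both directions while preserving (5), (6) and all color totals of the vectors $z_s$.

For every $v$, one of the variables $\rho_v$, $z_{sv}$ exceeds its lower bound. If not, the left side of (5) would be at most $1/2+1/(8\sigma)<1$. Therefore $|Q|\le K+m|T|\le2K$. □

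**A forest for the exchanges.** We use Theorem 1.1 of [14] with its parameter equal to 4, followed by scaling. It gives, in deterministic polynomial time, a graph $J$ with at most $4K$ edges, all of positive weight, such that
$$J(A)\le\bar G(A)\le9J(A)\qquad\text{for every node set }A.\tag{8}$$
The two *sides* of a forest edge are the node sets into which its removal splits its tree.

**Lemma 5.** We can find in polynomial time a forest $F\subseteq J$ containing all nodes, and a side $A_e$ of each edge $e\in F$, such that:

1. if $U$ is the node set of a tree of $F$ and $|U|\le\sigma$, then $\bar G(U)=0$;
2. $|A_e|\le\sigma$, and each node lies in at most $2\sigma$ of the sets $A_e$;
3. every edge of $J$ leaving $A_e$ has weight at most $J_e$.

*Proof.* Take a maximum-weight spanning forest $F_0$ of $J$ and scan its edges in nondecreasing order of weight. Delete $e$ if both of its sides in the current forest have more than $\sigma$ nodes. Otherwise keep $e$, and let $A_e$ be a side with at most $\sigma$ nodes. No edge inside $A_e$ is deleted later, because one of its sides is contained in $A_e$. So $A_e$ remains a side of $e$ in the final forest $F$.

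Both trees created by a deletion have more than $\sigma$ nodes. A tree of $F$ with at most $\sigma$ nodes therefore spans a component of $J$, and (8) gives part 1.

Part 2 is clear in a tree with at most $2\sigma$ nodes. In a larger tree, two sides that share a node are nested or cover the tree, and two sets $A_e$ are too small to cover it. The sets containing a given node thus form a chain of length at most $\sigma$.

For part 3, an edge of $F_0$ leaving $A_e$ is either $e$ or was deleted before $e$ was scanned, so its weight is at most $J_e$. Let $e'$ be any edge of $J$ leaving $A_e$. The path in $F_0$ between its ends contains such an edge. By maximality of $F_0$, the edge $e'$ is no heavier than any edge on this path. □

**The second reweighting.** Fix the output of Lemma 4, and introduce a variable $\lambda_a$ for each $a\in Q$. Piece $a$ will keep the vector $\lambda_a\omega_ax_a$. Put $\delta_a=(1-\lambda_a)\omega_a$ for $a\in Q$, and $\delta_a=0$ for $a\in\Lambda\setminus Q$. The pieces then release the signed vector $r=\sum_a\delta_ax_a$.

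At inner points, $r$ is absorbed by the centers $s_i$. At outer points, it is absorbed by $T$. For an outer point, (5) and (7) give $Z_v:=\sum_{s\in T}z_{sv}\ge3/8$. Define
$$X'_{iv}=\begin{cases}(\rho_v+r_v/t_v)\bar X_{iv}&v\text{ inner},\\ \bar X_{iv}&v\text{ outer},\end{cases}\qquad z'_{sv}=\begin{cases}z_{sv}&v\text{ inner},\\ (1+r_v/Z_v)z_{sv}&v\text{ outer}.\end{cases}$$
By (5),
$$\sum_iX'_i+\sum_{s\in T}z'_s+\sum_{a\in Q}\lambda_a\omega_ax_a=\mathbf 1.\tag{9}$$

We want $s_i$ to end with the color totals of $Y_i=\bar X_i+\sum_{a\in\Lambda_i}\delta_ax_a$. Its excess in color $h$ is
$$b(i,h)=X'_i(C_h)-Y_i(C_h).$$
All these quantities are affine in $\lambda$. The program (LP3) minimizes $\sum_{a\in Q}(w_a\omega_a+\gamma)\lambda_a$ subject to $0\le\lambda_a\le\sigma$ and

- (a) $z'_s(C_h)=z_s(C_h)$ for all $s\in T$ and $h\in H$;
- (b) $f(Y_i)\ge0$ for all $i\in[k]$ and $f\in\mathcal F$;
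- (c) $b(U)=0$ for the node set $U$ of every tree of $F$;
- (d) $|b(A_e)|\le J_e/4$ for all $e\in F$.

At $\lambda=\mathbf 1$ we have $\delta=0$, and $b=0$ by (6). So (LP3) is feasible, and its optimum is at most $12\gamma K$.

**Lemma 6.** Given any feasible solution $\lambda$ of (LP3), the set $S$ in step 6 of LA-REWEIGHT is $\tau$-serving.

*Proof.* By (7) and $|1-\lambda_a|\le\sigma$, we have $|r_v|\le1/8$. Hence $z'_s\ge0$ and $X'_{iv}\ge\bar X_{iv}/4$. By (a), each $z'_s$ is fair. Assign $z'_s$ to $s\in T$, and assign $\lambda_a\omega_ax_a$ to $c_a$. In view of (9), it remains to redistribute $\sum_iX'_i$ fairly among $s_1,\dots,s_k$.

By (c), there is a flow in $F$ with net outflow $b(i,h)$ at every node $(i,h)$. It carries $|b(A_e)|\le J_e/4$ on edge $e$. Thus $|b(A)|\le J(A)/4\le\bar G(A)/4$ for every node set $A$. By the max-flow min-cut theorem, there is a flow with the same net outflows under the capacities $\bar G_e/4$.

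Suppose this flow sends $g>0$ along an edge $e$ from $(i,h)$ to $(j,h)$. For each $v\in C_h$, move the amount $g\bar X_{iv}\bar X_{jv}/\bar G_e$ from $X'_{iv}$ to $X'_{jv}$. These amounts add up to $g$.

Over all edges, the amount removed from $X'_{iv}$ is at most $\sum_j\bar X_{iv}\bar X_{jv}/4\le\bar X_{iv}/4$, so every entry stays nonnegative. The resulting vector of $s_i$ is zero wherever $\bar X_i$ is zero, so it is supported in $B(s_i,2\tau)$. It has the color totals of $Y_i$, so it is fair by (b). □

**Lemma 7.** An optimal vertex $\lambda$ of (LP3) has $O(K/\sigma)$ positive coordinates.

*Proof.* We first show that, for every $\lambda\in\mathbb R^Q$ and every node set $A$ with $|A|\le\sigma$,
$$|b(A)|\le4\sum_{a\in\Lambda}|\delta_a|\,G^a(A).\tag{10}$$
For a point $v$ of color $h$, let $A(v)=\{j:(j,h)\in A\}$. Let $\pi_{iv}$ be the sum of $X_{jv}$ over those $j$ for which exactly one of $i,j$ lies in $A(v)$. Then $G^a(A)=\sum_vx_{av}\pi_{iv}$ for $a\in\mathcal A_i$. By (6),
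$$b(A)=\sum_i\sum_{a\in\Lambda_i}\delta_a\sum_vx_{av}\psi_{iv},\qquad \psi_{iv}=\begin{cases}\sum_{j\in A(v)}\bar X_{jv}/t_v-\mathbb 1[i\in A(v)]&v\text{ inner},\\ -\mathbb 1[i\in A(v)]&v\text{ outer}.\end{cases}$$

If $v$ is inner, then $|\psi_{iv}|\le\pi_{iv}/t_v\le2\pi_{iv}$. If $v$ is outer and $i\in A(v)$, we use $X_{jv}-\bar X_{jv}\le y(\Lambda_j)\le2\gamma$ to get
$$\pi_{iv}\ge\sum_{j\notin A(v)}(X_{jv}-\bar X_{jv})\ge1-t_v-2\gamma\sigma\ge\tfrac14 .$$
In all cases $|\psi_{iv}|\le4\pi_{iv}$, which proves (10).

Now let $\lambda$ be an optimal vertex. The bound on the objective gives $\sum_a\lambda_a\le12K$, so at most $12K/\sigma$ coordinates equal $\sigma$. The number of coordinates strictly between $0$ and $\sigma$ is at most the number of tight constraints in (a)–(d) that depend on $\lambda$. We count these constraints.

For $a\in\Lambda$, let $u_a=1+|\delta_a|$, and put $D=\sum_{a\in\Lambda}u_aG^a$. Lemma 3, Lemma 4 and the bound on the objective give
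$$R(D)\le\sum_{a\in\Lambda}u_aw_a\le(10+10+12)\gamma K=32\gamma K.\tag{11}$$
By (4), we have $G\le\bar G+D$. By (10), we have $|b(A)|\le4D(A)$ whenever $|A|\le\sigma$.

*Constraints (a).* There are $m|T|\le80K/\sigma^3$ of them.

*Constraints (b).* If $f(X_i)=0$, then $f(x_a)=0$ for all $a\in\mathcal A_i$, and the constraint does not depend on $\lambda$. If $f(X_i)>0$ and $f(Y_i)=0$, then
$$f(X_i)=\sum_{a\in\Lambda_i}(1-\delta_a)f(x_a)\le\sum_{a\in\Lambda_i}u_af(x_a).$$
Divide by $f(X_i)$ and sum over all such pairs $(i,f)$. By the definition of $w_a$ and (11), there are at most $32\gamma K$ such pairs.

*Constraints (c).* At most $K/\sigma$ trees have more than $\sigma$ nodes. Let $U$ be the node set of any other tree. If $G(U)=0$, then (10) shows that $b(U)$ vanishes identically. If $G(U)>0$, then $D(U)\ge G(U)$, because $\bar G(U)=0$. By (3) with $p=1$ and (11), this happens for at most $64\gamma K$ trees.

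*Constraints (d).* Let $E$ be the set of edges $e\in F$ with $|b(A_e)|=J_e/4$. Each of them gives one tight inequality. For $e\in E$ we have $0<J_e\le16D(A_e)$, and hence $G(A_e)>0$.

Let $n_e\ge1$ be the number of edges of $J$ leaving $A_e$. By (8) and Lemma 5,
$$G(A_e)\le9n_eJ_e+D(A_e)\le145\,n_eD(A_e).$$
Each edge of $J$ leaves at most $4\sigma$ of the sets $A_e$, so $\sum_en_e\le16\sigma K$. By (3) with $p=2\sigma$ and (11), we have $\sum_{e\in E}D(A_e)/G(A_e)\le128\sigma\gamma K$. The Cauchy–Schwarz inequality now gives
$$|E|\le\sum_{e\in E}\sqrt{145\,n_e\frac{D(A_e)}{G(A_e)}}\le\sqrt{145\cdot16\sigma K\cdot128\sigma\gamma K}\le\frac{545K}{\sigma}.$$

Since $\gamma=\sigma^{-4}$, all four counts are $O(K/\sigma)$. □

*Proof of Theorem 1.* By Lemmas 6 and 1, LA-REWEIGHT returns a solution with cost at most $2\tau\le2\tau_f$ and 1 violation. By Lemmas 4 and 7, it opens $k+O(K/\sigma)=(1+O(m\gamma^{1/4}))k$ centers. We return this solution or the one from the beginning of the section, whichever has fewer centers.

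It remains to bound the running time. The algorithm solves (LP1) for $O(n^2)$ radii, solves (LP2) at most $k+1$ times, and solves (LP3) once. The coefficients of (LP2) do not depend on its earlier solutions, so encoding lengths stay polynomial. The effective resistances, the sparsifier, the forest and the final rounding are all computed in deterministic polynomial time. □

## E A Hardness Result

We use two known NP-hard gap problems.

- **Set cover with bounded sets** (Trevisan [15]). For every constant $c>1$ there is a constant $D$ for which the following is NP-hard. Given an integer $\kappa$ and a family of subsets of a universe $U$, each of size at most $D$, distinguish whether $\kappa$ sets cover $U$ or every cover has more than $c\kappa$ sets.
- **Balanced rainbow labeling** (Guruswami and Lee [16]). For all integers $p\ge1$, $q\ge2$ and every $\eta>0$, the following is NP-hard for $(p+1)q$-uniform hypergraphs. Distinguish whether some vertex labeling with $q$ labels puts every label at least $p$ times in every edge, or every set containing at least an $\eta$ fraction of the vertices contains an edge.

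*Proof of Theorem 3.* Take $c=4L+1$, the corresponding $D$, $g=\lceil1/\gamma\rceil$ and $p=12L+2$. Let the labels be the pairs $(u,M)$, where $u\in[D]$ and $M$ is a $D$-element subset of $[gD]$. Let $q$ be the number of labels, and set $\eta=1/q$ and $r=(p+1)q$.

Apply both reductions to the same 3-SAT formula. We may assume that $1\le|U|\le D\kappa$, that every element lies in a set, and, by repeating sets, that there are at least $\kappa$ sets. Taking disjoint copies of both instances, we may also assume that the hypergraph has vertex set $[\kappa]$. Fix a surjection $\pi:[\kappa]\times[D]\to U$.

**Construction.** The metric is the shortest-path metric of an unweighted graph. It has the following *basic* points.

- A *candidate* $c_{i,\ell}$ for each $i\in[\kappa]$ and each label $\ell$.
- A *set point* for each set. It is adjacent to $c_{i,(u,M)}$ whenever the set contains $\pi(i,u)$.
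- A point $o$, adjacent to all set points.
- A *hub* $w_j$ for each $j\in[\kappa]$.
- A *link* $v_{j,e,\ell,i}$ for each $j\in[\kappa]$, hyperedge $e$, label $\ell$ and $i\in e$. It is adjacent to $w_j$ and $c_{i,\ell}$.

Let $n_0$ be the number of basic points. Put $R=g(n_0+\kappa D)$ and $R'=(g-1)DR$, and add the following points.

- For each $i\in[\kappa]$, a set $Z_i$ of $gD$ parts with $R$ points each, all adjacent to $o$. The candidate $c_{i,(u,M)}$ is adjacent to the $R'$ points in the parts not indexed by $M$.
- For each $j\in[\kappa]$, a set $W_j$ of $(r-p)R'$ points adjacent to $w_j$.
- For each $j\in[\kappa]$, a set $O_j$ of $R$ points adjacent to all set points.
- A set $O_0$ of $R^2$ points adjacent to $o$.

The link $v_{j,e,\ell,i}$ has color $(j,e,\ell)$, with upper bound $1/R'$. All other points share one color with upper bound 1. All lower bounds are zero.

Set $k=3\kappa+1$. The auxiliary clusters are the sets $Z_i$, $W_j$ and $O_j$ for $i,j\in[\kappa]$, together with one cluster consisting of $O_0$ and all basic points. The construction has polynomial size.

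**Completeness.** Suppose the formula is satisfiable. Let $\chi$ be the labeling, and take a cover with exactly $\kappa$ sets. Form the following clusters, each containing its center.

- The center $c_{i,\chi(i)}$ takes its adjacent links and its $R'$ neighbors in $Z_i$. It has at most one link of each color.
- The center $w_j$ takes $W_j$ and its remaining links. It has at most $r-p$ links of each color.
- The $j$-th set point of the cover takes $O_j$. Each unopened candidate joins an adjacent set point of the cover.
- The center $o$ takes all remaining points.

These $k$ clusters are fair and have radius 1. Since $n>k$, the solution is optimal.

Each of the first $3\kappa$ clusters shares at least $R$ points with its auxiliary cluster, and these make up at least a $1-1/g$ fraction of the auxiliary cluster. It has at most $n_0\le R/g$ other points. The last cluster and its auxiliary cluster both contain $O_0$, and each has at most $n_0+\kappa DR\le R^2/g$ other points. Thus the label error rate is at most $1/g\le\gamma$.

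**Soundness.** Suppose the formula is unsatisfiable. By Definition 1, any solution with 1 violation satisfies
$$|\phi^{-1}(s)\cap C_h|\le\alpha_h|\phi^{-1}(s)|+2\qquad\forall s\in S,\ h\in H.\tag{12}$$
Assume for a contradiction that some solution has cost at most 2, satisfies (12), and has $|S|\le Lk\le4L\kappa$. Call a candidate *inactive* if $S$ contains neither it nor any of its neighbors. Select sets as follows.

- For each set point in $S$, select that set.
- For each center that is a candidate $c_{i,(u,M)}$, or a link adjacent to that candidate, select a set containing $\pi(i,u)$.
- For each $i$ with $|S\cap Z_i|>D$, select at most $D$ sets covering $\pi(i,1),\dots,\pi(i,D)$.

At most $|S|\le4L\kappa$ sets are selected. Every cover has more than $(4L+1)\kappa$ sets, so more than $\kappa$ elements remain uncovered.

If $\pi(i,u)$ is uncovered, choose $M$ to include every part of $Z_i$ that meets $S$. Then $c_{i,(u,M)}$ is inactive. So more than $\kappa$ candidates are inactive, and more than $\kappa/q$ of them have the same label $\ell$. Hence there is a hyperedge $e$ such that $c_{i,\ell}$ is inactive for all $i\in e$.

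The closed neighborhoods of the hubs are disjoint. Choose $j$ so that the set $S_j$ of centers in the closed neighborhood of $w_j$ has size at most $4L$. By inactivity, all $r$ points of color $(j,e,\ell)$ are assigned to $S_j$.

Within distance 2, the centers of $S_j$ reach only $W_j$, basic points, and at most $R'$ points of $\bigcup_iZ_i$ per center. Their clusters therefore have total size at most $(r-p+1+4L)R'$. Summing (12) over $S_j$ gives
$$r\le(r-p+1+4L)+8L,$$
which contradicts $p=12L+2$.

To decide satisfiability, run the supposed algorithm for its polynomial time bound. Accept if its output has at most $Lk$ centers, has cost at most 2, and satisfies (12). Distances are integers, so on a satisfiable formula every successful run is accepted. An unsatisfiable formula is never accepted. This proves the deterministic statement, and polynomially many repetitions prove the randomized one. □

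**Remark.** The ratio 2 in Theorem 1 is optimal unless P = NP, even for fixed $m$ and with $Lk$ centers. In the construction above, delete the hubs, the links, and the sets $Z_i$ and $W_j$. Use trivial fairness bounds and set $k=\kappa+1$. Completeness holds as before. A solution of cost below 2 leaves no candidate inactive, so the selected sets cover $U$. There are at most $L(\kappa+1)\le2L\kappa$ of them, which is impossible for an unsatisfiable formula.

## References

[1] Online Resource. Supplementary material on the group fair $k$-center problem in the learning-augmented setting (algorithms LA-SAMPLING, LA-GROUP-FAIR and LA-EXACT)

[2] Ergun J C, Feng Z, Silwal S, Woodruff D, Zhou S. Learning-augmented $k$-means clustering. In: Proceedings of ICLR. 2022

[3] Nguyen T D, Chaturvedi A, Nguyen H L. Improved learning-augmented algorithms for $k$-means and $k$-medians clustering. In: Proceedings of ICLR. 2023

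[4] Chierichetti F, Kumar R, Lattanzi S, Vassilvitskii S. Fair clustering through fairlets. In: Proceedings of NeurIPS. 2017, 5029–5037

[5] Bercea I O, Groß M, Khuller S, Kumar A, Rösner C, Schmidt D R, Schmidt M. On the cost of essentially fair clusterings. In: Proceedings of APPROX/RANDOM. 2019, 18:1–18:22

[6] Ahmadian S, Epasto A, Kumar R, Mahdian M. Clustering without over-representation. In: Proceedings of KDD. 2019, 267–275

[7] Harb E, Lam H S. KFC: A scalable approximation algorithm for $k$-center fair clustering. In: Proceedings of NeurIPS. 2020, 14509–14519

[8] Thejaswi S. On the hardness of approximation of the fair $k$-center problem. 2026, arXiv:2602.16688

[9] Goyal D, Jaiswal R. Tight FPT approximation for constrained $k$-center and $k$-supplier. 2021, arXiv:2110.14242

[10] Kar R, Roy D, Sahu A. Subexponential parameterized approximation for group-fair Euclidean $k$-center. 2026, arXiv:2610.20250

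[11] Hochbaum D S, Shmoys D B. A best possible heuristic for the $k$-center problem. Mathematics of Operations Research, 1985, 10(2): 180–184

[12] Lau L C, Ravi R, Singh M. Iterative Methods in Combinatorial Optimization. Cambridge University Press, 2011

[13] Spielman D A, Srivastava N. Graph sparsification by effective resistances. SIAM Journal on Computing, 2011, 40(6): 1913–1926

[14] Batson J, Spielman D A, Srivastava N. Twice-Ramanujan sparsifiers. SIAM Journal on Computing, 2012, 41(6): 1704–1721

[15] Trevisan L. Non-approximability results for optimization problems on bounded degree instances. In: Proceedings of STOC. 2001, 453–461

[16] Guruswami V, Lee E. Strong inapproximability results on balanced rainbow-colorable hypergraphs. Combinatorica, 2018, 38(3): 547–599
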